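\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mathpazo,geometry,microtype,enumitem,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt,topsep=4pt}
\allowdisplaybreaks[2]

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
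\newcommand{\sM}{\mathsf M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Starting a Sovereign Benchmark Without Subsidies}\\[0.3em]
\textbf{How Many Institutions Can Coordinate?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government claim becomes a benchmark only if institutions start using it
while it has few users. We ask how many can agree to do so without transfers.
We place the adoption economy of Dong and Wu (2026) in the hands of $n$
identical, forward-looking institutions with a small discount rate $r$, whose
activity is recorded with Brownian noise. That economy has three quality
thresholds, for positive surplus, equilibrium existence, and long-run logit
selection. Each marks a change in the order of the largest group that can start
a network. If only total activity is recorded and disclosure is suitably
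designed, no group can do so below the first threshold. The largest group has
order $1/r$ between the first and second, order $1/r^2$ between the second and
third, and is unbounded above the third. If activity is reported by name, it is
exponential in $1/r$ on both middle ranges. In larger groups, every Nash
equilibrium has exactly zero adoption. The central tool is a lower bound, valid
under any information structure, on the private sacrifice needed to start a
network.
\end{abstract}

\newpage
\section{Introduction}
\label{sec:introduction}

The first institutions to organize their business around a new government claim
pay for that capacity before they have many counterparties. All of them may want
the network to exist, and each may still prefer to join it late. A government
can answer this problem with a subsidy. An industry can also try to answer it
alone. Its members agree to move their business to the claim, and an association
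keeps records and announces whether the agreement has been kept. The association
cannot pay, fine, or exclude anyone. The agreement binds only because each
member values the network and fears that it will be abandoned. This paper
determines how many institutions such an agreement can hold together.

We start from the adoption economy of \citet{DW}. Users have heterogeneous
recurring costs and a benefit proportional to the adoption share and to the
claim's quality $b$. Dong and Wu identify three thresholds, $b_w<b_f<b_p$. A
network creates surplus above $b_w$ and can sustain itself from $b_f$ onward.
Above $b_p$ it maximizes the potential and is selected by myopic logit revision.
They note that the last threshold is tied to that selection mechanism. Their
users do not anticipate the future or respond to each other's past conduct, so
the analysis leaves open what deliberate private coordination can achieve.

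We assign the users to $n$ identical institutions. Each manages a book of
positions that come up for revision at rate one, and discounts at a small rate
$r$. New business is recorded with Brownian noise. In an \emph{aggregate}
arrangement only the total is recorded, and any public or private messages about
it are allowed. In a \emph{named} arrangement each institution sees its own
record, and public reports are issued institution by institution. In both,
institutions learn nothing further from their payoffs. The table gives the
largest $n$ for which some arrangement of each kind has an equilibrium with
positive adoption.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Quality & $b<b_w$ & $b_w<b<b_f$ & $b_f\le b<b_p$ & $b>b_p$\\
\midrule
Aggregate records & none & $\Theta(1/r)$ & $\Theta(1/r^2)$ & unbounded\\
Named records & none & $e^{\Theta(1/r)}$ & $e^{\Theta(1/r)}$ & unbounded\\
\bottomrule
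\end{tabular}
\end{center}

The four middle entries are the main results. The outer columns follow from
familiar arguments. Each middle entry has two sides. Below the stated size we
construct an exact Nash equilibrium with a large network. Above it, with a
different constant, no institution ever adopts in any Nash equilibrium of any
arrangement of that kind.

The first step measures what a network costs to start. An institution makes a
\emph{sacrifice} when it departs from the best response to its own forecast of
adoption. Below $b_f$, a network requires sacrifice for as long as it operates,
so the discounted total has order $1/r$. Between $b_f$ and $b_p$, a bounded
sacrifice at the start is enough. We show that it cannot be made small, however
patient the institutions are and whatever sunspots or private signals they
receive. The argument uses the option to wait. If adoption has negative
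discounted potential, postponing everyone's plan raises the potential, and then
some institution gains by postponing its own.

The second step measures how much sacrifice the records can enforce. An
institution has a stake of order $1/r$ in the network, and its activity is
hidden in aggregate noise of order $\sqrt n$. An aggregate record therefore
enforces a sacrifice of order at most $1/(nr^2)$. Comparing this with the two
costs gives the first row of the table.

Names help in a less direct way. Benefits depend only on average adoption, so
the others cannot single out an offender. They can, however, require it to make
up its shortfall, and abandon the network if its arrears grow too large. Such a
scheme fails with exponentially small probability for each member. We show that
no named arrangement does better than exponential. The distinction between
launching and maintaining a network, which separates $1/r^2$ from $1/r$ under
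aggregate records, then no longer affects the order of $\log n$.

These results concern what is possible in equilibrium. Nonadoption always
remains an equilibrium, and our constructions use an association that releases
its verdicts only at scheduled dates. We determine orders of magnitude and not
leading constants.

\paragraph{Related literature.}
\citet{Matsuyama} and \citet{MM} study forward-looking adjustment with random
revision dates. \citet{HS} prove that a patient continuum can reach the
potential maximizer from any state and cannot leave it. \citet{OTH} develop
comparison arguments for supermodular games. The last column of the table is a
version of the Hofbauer--Sorger accessibility theorem. Our sacrifice bound
builds on their absorption theorem and on those comparison arguments. It extends
absorption from deterministic best-response paths to arbitrary behavior under
arbitrary private information, and makes it quantitative. Both extensions are
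needed when players are large enough to be rewarded and punished. The bound is a
dynamic counterpart of the robustness results of \citet{KM} and \citet{Ui}.

That noise makes the members of a large group negligible is the theme of
\citet{Green}, \citet{FLP}, \citet{AS}, and \citet{PRU}. The closest work is
\citet{SW26}, who let group size, patience, and monitoring vary together in
repeated games. They show that cooperation fails when per-capita channel
capacity is much smaller than the discount rate, and prove a folk theorem that
is a near converse. Our order $1/r$ agrees with their condition, and our bound
for aggregate records follows the variance logic of \citet{SW23}. Two of our
findings lie outside that analysis. First, an installed base lets a temporary
sacrifice have a permanent effect, which raises the critical size to $1/r^2$ on
the range $[b_f,b_p)$. Second, named records have a per-capita capacity that
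does not fall with $n$, so a capacity bound does not limit group size. We obtain
a limit from the aggregative form of payoffs. The scales $\sqrt n$ and $\log n$
also appear in \citet{SW20}, where they arise from commitment types in random
matching.

Our constructions combine collective penalties \citep{Holmstrom}, review phases
and delayed information \citep{Radner,AMP}, and continuation-value accounting in
continuous time \citep{Sannikov}. \citet{Gale} and \citet{MarxMatthews} study
dynamic coordination and contribution when earlier moves are irreversible and
their total is observed without noise. \citet{DS} and \citet{DW} use government
payments to establish a network. We ask when it can be established without them.

Section~\ref{sec:environment} describes the model.
Section~\ref{sec:sacrifice} bounds the sacrifice that adoption requires.
Section~\ref{sec:records} derives the critical group sizes, and
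Section~\ref{sec:policy} translates them into debt levels.
Appendix~\ref{app:proofs} contains the proofs.

\section{Environment}
\label{sec:environment}

\paragraph{Costs and benchmark quality.}
The claim has a fixed quality $b>0$. Recurring costs of use have distribution
$F$. We keep the assumption of \citet{DW} and add a finite mean. It is
maintained throughout.

\begin{assumption}[Cost distribution]
\label{ass:costs}
$F$ has a continuous density $f$ on $[0,\infty)$, with $f(0)=0$, and a finite
mean $\mu$. On $(0,\infty)$ the density is positive and continuously
differentiable, with $f'>0$ below a positive mode and $f'<0$ above it.
\end{assumption}

Write $\bar f=\max f$, $Q=F^{-1}$, and $\Ccal(A)=\int_0^AQ(v)\dd v$. The
potential is $\Pcal(A)=bA^2/2-\Ccal(A)$ and surplus is $U(A)=bA^2-\Ccal(A)$. The
three thresholds are
\begin{equation}
 b_f=\min_{c>0}\frac{c}{F(c)},\qquad
 b_p=\min_{0<A<1}\frac{2\Ccal(A)}{A^2},\qquad
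 b_w=\frac{b_p}{2}.
 \label{eq:thresholds}
\end{equation}
We use the following facts from \citet[Theorems 1 and 3 and Section 5.2]{DW}.
The thresholds satisfy $0<b_w<b_f<b_p$. For $b\ge b_f$, the equation $A=F(bA)$
has a largest solution $A_+(b)\in(0,1)$. For $b>b_p$, this share is the unique
maximizer of $\Pcal$. For $b>b_w$, the share $A_+(2b)$ maximizes $U$, and the
maximum is positive.

\paragraph{Institutions.}
There are $n\ge2$ institutions. Each holds a unit mass of positions with costs
distributed according to $F$. Positions come up for revision at rate one. At
date $t$, institution $i$ assigns the cheapest share $m_{it}\in[0,1]$ of its
revised positions to the claim. Its stock of adopting positions follows
\[
 \dot a_{it}=m_{it}-a_{it},\qquad a_{i0}=0.
\]
For any profile $x$, let $x_{-i}=\frac1{n-1}\sum_{j\ne i}x_j$ be the average
over the other institutions. An adopting position with cost $c$ earns the flow
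$ba_{-i,t}-c$. Symmetric steady states in which all positions are chosen
optimally therefore solve $A=F(bA)$ for every $n$.

The discount rate is $r\in(0,1]$, and $\rho=1+r$. A small $r$ means that
positions are revised quickly relative to discounting. A position commits its
owner to an expected discounted cost $c/\rho$. Multiplying payoffs by $\rho$, we
can write the objective of institution $i$ as
\begin{equation}
 \E\int_0^\infty e^{-rt}\pi_{it}\dd t,\qquad
 \pi_{it}=\rho b\,a_{it}a_{-i,t}-\Ccal(m_{it}).
 \label{eq:payoff}
\end{equation}

\paragraph{Records.}
New business generates records $\mathrm dS_{it}=m_{it}\dd t+\sigma\dd B_{it}$,
where $\sigma>0$ and the $B_i$ are independent standard Brownian motions. Their
sum $S$ has drift $\sum_im_{it}$ and variance rate $n\sigma^2$. As is usual in
continuous time, we fix a filtered space $(\Omega,(\Fcal_t),P^0)$ on which the
records have no drift, and let strategies change the measure. Institution $i$'s
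information is a subfiltration $\Gcal^i$ of $\Fcal$.

\begin{definition}[Arrangements]
\label{def:arrangements}
In an \emph{aggregate arrangement}, the only record is $S$, an $\Fcal$-Brownian
motion with variance rate $n\sigma^2$ under $P^0$. The filtrations $\Gcal^i$ are
arbitrary.

In a \emph{named arrangement}, $\Fcal$ is generated by $P^0$-independent
filtrations $\Hcal^0,\dots,\Hcal^n$, and each $S_j$ is an $\Hcal^j$-Brownian
motion with variance rate $\sigma^2$. Reports on institution $j$ form a
subfiltration $\Rcal^j$ of $\Hcal^j$. Public information is
$\Rcal=\Hcal^0\vee\Rcal^1\vee\dots\vee\Rcal^n$, and $\Gcal^i=\Rcal\vee\Hcal^i$.
\end{definition}

An aggregate arrangement may publish the total, delay it, or use it to send
confidential recommendations. In a named arrangement, $\Hcal^0$ carries public
sunspots, and $\Hcal^j$ carries $j$'s record and private randomization. Reports
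may range from continuous publication of all records to an occasional list of
those who failed a test.

A strategy is a $\Gcal^i$-progressive process $m_i$ with values in $[0,1]$. A
profile induces, by Girsanov's theorem, the measure under which the records have
the drifts above.\footnote{Filtrations are made right-continuous and augmented
by the events that are null at finite dates. We assume that the induced measures
extend to the infinite horizon, as they do on canonical path spaces.} An
\emph{equilibrium} is a Nash equilibrium. No deviation produces an observation
that was impossible in equilibrium, so every threat that matters is carried out
with positive probability and must be credible.

We measure adoption by
\[
 \sA=\frac1n\sum_i\E\int_0^\infty re^{-rt}a_{it}\dd t,\qquad
 \sM=\frac1n\sum_i\E\int_0^\infty re^{-rt}m_{it}^2\dd t .
\]
The first is \emph{average adoption}. The second satisfies $\sM\ge\sA^2$. There
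is \emph{no adoption} if $\sM=0$, that is, if all stocks remain zero forever
with probability one.

\section{Adoption and private sacrifice}
\label{sec:sacrifice}

Records and group size play no role in whether adoption is possible at very low
or very high quality.

\begin{proposition}[The outer ranges]
\label{prop:outer}
If $b<b_w$, every equilibrium of every arrangement has no adoption. If $b>b_p$
and $\varepsilon>0$, then for all sufficiently small $r$ and all $n$, every
arrangement has an equilibrium with $\sA\ge(1-\varepsilon)A_+(b)$.
\end{proposition}

Between these ranges, adoption requires someone to act against its immediate
interest. Institution $i$'s \emph{forecast} of the benefit from a position
opened at date $t$ is
\[
 Y_{it}=\E\left[\int_0^\infty\rho e^{-\rho s}\,b\,a_{-i,t+s}\dd s
 \;\Big|\;\Gcal^i_t\right].
\]
An institution that ignored its influence on others would choose
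$m_{it}=F(Y_{it})$ and obtain $G(Y_{it})$, where
$G(y)=\max_m\{ym-\Ccal(m)\}=\int_0^yF(c)\dd c$. Define its \emph{sacrifice}, and
the discounted sacrifice per institution, by
\begin{equation}
 \ell_{it}=G(Y_{it})-Y_{it}m_{it}+\Ccal(m_{it})\ge0,\qquad
 \sD=\frac1n\sum_i\E\int_0^\infty e^{-rt}\ell_{it}\dd t .
 \label{eq:sacrifice}
\end{equation}
Unlike $\sM$, the quantity $\sD$ is not multiplied by $r$. A temporary sacrifice
has order one and a permanent sacrifice has order $1/r$.

\begin{theorem}[The sacrifice that adoption requires]
\label{thm:sacrifice}
Let $n\ge2$ and $r\in(0,1]$. Take any probability space, any filtrations
$\Gcal^i$, and any $\Gcal^i$-progressive processes $m_i$ with values in $[0,1]$.
\begin{enumerate}
\item If $b<b_f$, then
$\displaystyle \sD\ge\frac{(1-b/b_f)^2}{2\bar f}\cdot\frac{\sM}{r}$.
\item If $b<b_p$, then
$\displaystyle \sD\ge\left(\frac{32\,b_p}{(b_p-b)^2}+4\bar f\right)^{-1}\sM$.
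\end{enumerate}
\end{theorem}

Both orders in $r$ are attained. Every profile has $\sD\le(b+\mu)/r$. For
$b\ge b_f$, a profile that raises all stocks to $A_+(b)$ in a fixed time and
then holds them there involves no further sacrifice.

Part (i) holds because best responses replace only a fraction of any network
when $b<b_f$. Part (ii) needs a different argument, since a network can then
reproduce itself. One might hope to start it by optimism, or by private signals
that lead a few institutions to adopt and others to suspect that they have. The
theorem rules this out. Its bound is linear in $\sM$, so a small probability of
a lasting network requires a proportionate sacrifice. It also gives $b_p$ a
meaning that does not depend on a rule for mistakes or on a long wait for rare
events.

\section{Records and private enforcement}
\label{sec:records}

An institution accepts a sacrifice only if its conduct affects its future payoff
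through the records. The next result limits that effect.

\begin{proposition}[The sacrifice that records can enforce]
\label{prop:enforce}
Let $n\ge2$ and $r\in(0,1]$.
\begin{enumerate}
\item Every equilibrium of an aggregate arrangement satisfies
\[
 \sD\le\frac{2\bar f(2b+\mu)^2}{\sigma^2}\cdot\frac{\sM}{nr^2}.
\]
\item There is a constant $C$, depending only on $F$, $b$, and $\sigma$, such
that every equilibrium of a named arrangement satisfies
\[
 \sD\le Ce^{C/r}\cdot\frac{\sM}{nr^2}.
\]
\end{enumerate}
\end{proposition}

These bounds are also proportional to $\sM$, because a network that is rarely
used offers little to take away. When the required sacrifice per unit of $\sM$
exceeds the enforceable one, $\sM$ must be exactly zero.

\subsection{Aggregate records}

\begin{theorem}[Critical size with aggregate records]
\label{thm:aggregate}
Fix $F$, $\sigma$, $b\in(b_w,b_p)$, and $\varepsilon\in(0,1)$. There are
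positive constants $r_0$, $\underline K$, and $\overline K$ such that the
following hold for all $r\le r_0$ and $n\ge2$.
\begin{enumerate}
\item Let $b<b_f$. If $n\le\underline K/r$, some aggregate arrangement has an
equilibrium with $\sA\ge(1-\varepsilon)A_+(2b)$. If $n\ge\overline K/r$, every
equilibrium of every aggregate arrangement has no adoption.
\item Let $b\ge b_f$. If $n\le\underline K/r^2$, some aggregate arrangement has
an equilibrium with $\sA\ge(1-\varepsilon)A_+(b)$. If $n\ge\overline K/r^2$,
every equilibrium of every aggregate arrangement has no adoption.
\end{enumerate}
\end{theorem}

In part (ii), the association runs one test. Institutions build their stocks to
$A_+(b)$, and the association examines a weighted total of their recorded
activity. After a pass, the network maintains itself. After a failure, it
unwinds. Unwinding is an equilibrium because $b<b_p$, so the condition that
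makes the launch difficult also supplies the threat that enforces it. The test
works when the stake, of order $1/r$, is large relative to the noise, of order
$\sqrt n$.

In part (i), testing never ends. Over a horizon of order $1/r$, the noise in the
record has order $\sqrt{n/r}$, while the stake is still of order $1/r$. The
supportable group is smaller by a factor of order $r$.

\subsection{Named records}

\begin{theorem}[Critical size with named records]
\label{thm:named}
Fix $F$, $\sigma$, $b\in(b_w,b_p)$, and $\varepsilon\in(0,1)$. There are
positive constants $r_0$, $\underline K$, and $\overline K$ such that the
following hold for all $r\le r_0$ and $n\ge2$. If $\log n\le\underline K/r$,
some named arrangement has an equilibrium with $\sA\ge(1-\varepsilon)A_+(2b)$.
If $\log n\ge\overline K/r$, every equilibrium of every named arrangement has no
adoption.
\end{theorem}

The construction opens an account for each institution at the start of each
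review period. Recorded use of the claim works off the balance. Once the balance
is cleared, the institution may do as it likes until the period ends. Using the
claim less today postpones that freedom, and this provides the incentive at the
margin. The network is abandoned only if some account is not cleared. Review
periods have length of order $1/r$, so each failure has probability
exponentially small in $1/r$.

The upper bound shows why this cannot be improved in order. An institution's own
future sacrifice acts as a debt. To provide incentives, that debt must move with
the noise in its record. The debt cannot exceed order $1/r$, and bad luck takes
it toward that limit with a probability that is no less than exponentially
small. At some point the incentive must then come from a change in aggregate
adoption. Aggregate adoption cannot respond appreciably to the independent
records of very many institutions.

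\section{Debt corridors and disclosure}
\label{sec:policy}

Let quality be a function $b(x)$ of the debt stock $x$. In \citet{DW} it first
rises with market depth and then falls as backing is diluted. The sets
$\Xcal_j=\{x:b(x)\ge b_j\}$, for $j\in\{w,f,p\}$, are then nested intervals,
possibly empty. Dong and Wu call $\Xcal_f$ the feasibility corridor and
$\Xcal_p$ the coordination corridor.

Fix $F$ and $\sigma$, and consider a sequence of markets $(n,r)$ with $r\to0$.
Call $x$ \emph{privately attainable} with a given kind of record if, along the
sequence, there are arrangements of that kind and equilibria with
$\liminf\sA>0$.

\begin{corollary}[Privately attainable debt]
\label{cor:corridors}
Apart from debt levels with $b(x)\in\{b_w,b_p\}$, the privately attainable set
with aggregate records is
\[
 \begin{cases}
 \Xcal_w,& nr\to0,\\
 \Xcal_f,& nr\to\infty\ \text{and}\ nr^2\to0,\\
 \Xcal_p,& nr^2\to\infty.
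 \end{cases}
\]
With named records it is $\Xcal_w$ if $r\log n\to0$ and $\Xcal_p$ if
$r\log n\to\infty$.
\end{corollary}

Which corridor constrains a new issuer thus depends on the structure of its
market. A concentrated industry can support a benchmark that would not sustain
itself. An industry of intermediate size can launch one but cannot keep
supporting it. A dispersed industry is confined to the coordination corridor.
When $1/r^2\ll n$ and $r\log n\to0$, reporting by name widens the attainable set
from $\Xcal_p$ to $\Xcal_w$. This is the same range of debt that Dong and Wu
reach with a full corrective transfer.

\section{Conclusion}
\label{sec:conclusion}

The thresholds for surplus, existence, and potential maximization also govern
what rational institutions can arrange among themselves. They determine whether
a network is worth having, whether it needs permanent enforcement, and whether
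it needs enforcement to start. The records then determine how large a group can
supply that enforcement.

Several questions remain. We have not identified the leading constants or treated
the boundary qualities $b_w$ and $b_p$. The impossibility results allow
continuous publication of the records, but we have not shown that the same sizes
can be reached under it. The bound for named records does not cover a mediator
that sees every individual record and sends confidential advice.

\newpage
\appendix
\section{Proofs}
\label{app:proofs}

For processes $x$ and $y$, let $\ip xy=\E\int_0^\infty e^{-rt}x_ty_t\dd t$, with
norm $\|\cdot\|$. Let $(\E_ix)_t=\E[x_t\mid\Gcal^i_t]$. Define the stock
operator and its adjoint by
\[
 (Tx)_t=\int_0^te^{-(t-s)}x_s\dd s,\qquad
 (T^*x)_t=\int_0^\infty e^{-\rho s}x_{t+s}\dd s .
\]
Young's inequality gives $\|T\|\le(1+r/2)^{-1}$. Hence
\begin{equation}
 \|T\|^2\le1/\rho,\qquad a_i=Tm_i,\qquad Y_i=\rho b\,\E_iT^*Tm_{-i}.
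 \label{eq:T}
\end{equation}
Averaging over others is symmetric and contractive:
$\sum_i\ip{x_{-i}}{y_i}=\sum_i\ip{x_i}{y_{-i}}$ and
$\sum_i\|x_{-i}\|^2\le\sum_i\|x_i\|^2$. By \eqref{eq:thresholds} and convexity,
\begin{equation}
 F(y)\le y/b_f,\qquad b_pm^2/2\le\Ccal(m)\le\mu m .
 \label{eq:static}
\end{equation}
Since $Q'\ge1/\bar f$, for $m\in[0,1)$ and $m'\in[0,1]$,
\begin{equation}
 \Ccal(m')\ge\Ccal(m)+Q(m)(m'-m)+\frac{(m'-m)^2}{2\bar f}.
 \label{eq:convex}
\end{equation}
Taking $m=F(Y_i)$ and $m'=m_i$ gives
\begin{equation}
 (m_i-F(Y_i))^2\le2\bar f\,\ell_i .
 \label{eq:gap}
\end{equation}

\subsection{Deterministic plans and the outer ranges}

A \emph{plan} is a measurable function $m:[0,\infty)\to[0,1]$. The set $\Kcal$
of plans is compact and metrizable in the weak topology of $L^2(e^{-rt}\dd t)$.
The stock at each date is continuous on $\Kcal$, and discounted cost over any
interval is lower semicontinuous.

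\begin{lemma}[Deterministic equilibria]
\label{lem:run}
Let all institutions start with stock $a_0\in[0,1]$. For a plan $m$, put
$a_t=a_0e^{-t}+(Tm)_t$ and $Y=\rho bT^*a$. The functional
\[
 \Phi(m)=\frac{\rho b}2\|a\|^2-\ip{\Ccal(m)}1
\]
has a maximizer. It satisfies $m=F(Y)$, and it is an equilibrium for everyone to
follow it. If $b<b_p$, there is a constant $\bar V$, depending only on $F$ and
$b$, with the following property. When the others' expected average stock is a
fixed path no higher than $a$, an institution's best payoff from any initial
stock lies in $[0,\bar V]$.
\end{lemma}

For $b<b_p$ we call this maximizer the \emph{exit plan from $a_0$}.

\begin{proof}
$\Phi$ is upper semicontinuous on $\Kcal$, so a maximizer $m$ exists. Convexity
of the first term gives
\[
 \Phi(m')-\Phi(m)\ge\ip{Y}{m'-m}-\ip{\Ccal(m')-\Ccal(m)}1 .
\]
Taking $m'=F(Y)$ shows that $m=F(Y)$ almost everywhere. An institution with
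initial stock $a_0'$ that faces a fixed forecast $Y'$ and follows $m'$ earns
$a_0'Y'_0+\ip{Y'm'-\Ccal(m')}1$. Its best response is $F(Y')$, whatever its
stock. This proves the equilibrium claim.

Let $b<b_p$. From $\Phi(m)\ge\Phi(0)\ge0$ and \eqref{eq:static},
$b_p\|m\|^2\le\rho b\|a\|^2$. Then \eqref{eq:T} gives
$\|a\|\le1+\|m\|/\sqrt\rho\le1+\sqrt{b/b_p}\,\|a\|$. Thus $\|a\|$ and $\|Y\|$
are bounded uniformly in $r$ and $a_0$. If $Y'\le Y$, the best payoff is
nonnegative and at most $b+\ip{G(Y)}1\le b+\bar f\|Y\|^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
By \eqref{eq:T} and \eqref{eq:static}, the sum of payoffs is at most
$(b-b_w)\sum_i\|m_i\|^2$. Each institution can secure zero. Hence $\sM=0$ in
equilibrium if $b<b_w$.

For $b>b_p$, use the equilibrium of Lemma~\ref{lem:run} with $a_0=0$, which does
not depend on $n$. Jensen's inequality gives $\Ccal(a)\le T\Ccal(m)$, so
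$\Phi(m)\le\rho\ip{\Pcal(a)}1$. The constant plan $A_+(b)$ has
$r\Phi\to\Pcal(A_+(b))$ as $r\to0$. Therefore
$\int re^{-rt}\Pcal(a_t)\dd t\to\max\Pcal$ along the maximizers. Since $\Pcal$
is continuous with a unique maximizer, $\sA\to A_+(b)$.
\end{proof}

\subsection{The required sacrifice}

\begin{proof}[Proof of Theorem~\ref{thm:sacrifice}]
For part (i), \eqref{eq:static} and \eqref{eq:gap} give
$m_i\le Y_i/b_f+\sqrt{2\bar f\ell_i}$, and \eqref{eq:T} gives
$\|Y_i\|\le b\|m_{-i}\|$. Taking root mean squares over institutions,
\[
 \sqrt{\sM/r}\le(b/b_f)\sqrt{\sM/r}+\sqrt{2\bar f\,\sD}.
\]
This is the claim. For part (ii), put $b'=(b+b_p)/2$. The probability measure
remains fixed in all that follows.

\emph{Step 1: add all adoption that is profitable at quality $b'$.}
Starting from $m$, iterate the monotone map
\[
 m'\longmapsto\bigl(\max\{m_i,\,F(\rho b'\,\E_iT^*Tm'_{-i})\}\bigr)_i .
\]
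The iterates increase to a profile $\hat m$ of $\Gcal^i$-progressive processes
with
\[
 \hat m_i=\max\{m_i,x_i\},\qquad x_i=F(\hat Y_i),\qquad
 \hat Y_i=\rho b'\,\E_iT^*T\hat m_{-i}\ge\frac{b'}{b}Y_i .
\]
Let $y_i=\hat m_i-x_i\ge0$. Where $y_i>0$, we have $F(Y_i)\le x_i<m_i$, and so
\begin{equation}
 \ell_i=\int_{F(Y_i)}^{m_i}(Q(v)-Y_i)\dd v
 \ge y_i(\hat Y_i-Y_i)\ge\frac{b'-b}{b'}\,y_i\hat Y_i .
 \label{eq:forced}
\end{equation}
The inequality between the outer terms also holds where $y_i=0$.

\emph{Step 2: compare $x_i$ with its own postponement.}
Let $x_i^h$ equal zero before $h$ and $x_{i,t-h}$ at $t\ge h$. It is
$\Gcal^i$-progressive, and $\ip{\Ccal(x_i^h)}1=e^{-rh}\ip{\Ccal(x_i)}1$. Since
$x_i$ maximizes $\hat Y_ix-\Ccal(x)$ pointwise,
\[
 (1-e^{-rh})\ip{\Ccal(x_i)}1\le\ip{\hat Y_i}{x_i-x_i^h}
 =\rho b'\ip{T\hat m_{-i}}{Tx_i-Tx_i^h}.
\]
Put $p_i=Tx_i$. Its paths are $1$-Lipschitz, and $Tx_i^h$ is $p_i$ postponed by
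$h$. Divide by $h$, let $h\downarrow0$ using dominated convergence, and sum over
$i$:
\begin{equation}
 r\sum_i\ip{\Ccal(x_i)}1\le
 \rho b'\sum_i\ip{p_{-i}}{\dot p_i}+\rho b'\sum_i\ip{Ty_{-i}}{\dot p_i}.
 \label{eq:wait}
\end{equation}

\emph{Step 3: bound the two terms.}
By symmetry, $\sum_ip_{-i}\dot p_i$ is the time derivative of
$\frac12\sum_ip_{-i}p_i$, which starts at zero. Integration by parts and
\eqref{eq:T} give
\[
 \rho b'\sum_i\ip{p_{-i}}{\dot p_i}
 =\frac{r\rho b'}2\sum_i\ip{p_{-i}}{p_i}\le\frac{rb'}2\sum_i\|x_i\|^2 .
\]
Next, $T^*\dot p_j=\rho T^*p_j-p_j\le\rho T^*T\hat m_j$. Since $y_i$ is
nonnegative and $\Gcal^i$-progressive, symmetry and \eqref{eq:forced} give
\[
 \rho b'\sum_i\ip{Ty_{-i}}{\dot p_i}
 =\rho b'\sum_i\ip{y_i}{T^*\dot p_{-i}}
 \le\rho\sum_i\ip{y_i}{\hat Y_i}\le\frac{\rho b'}{b'-b}\,n\sD .
\]
The left side of \eqref{eq:wait} is at least $\frac{rb_p}2\sum_i\|x_i\|^2$.
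Therefore
\[
 \frac rn\sum_i\|x_i\|^2\le\frac{2\rho b'}{(b_p-b')(b'-b)}\,\sD
 \le\frac{16\,b_p}{(b_p-b)^2}\,\sD .
\]
Finally, \eqref{eq:gap} and $F(Y_i)\le x_i$ imply
$m_i^2\le2x_i^2+4\bar f\ell_i$. Integrating and using $r\le1$ proves part (ii).
\end{proof}

\subsection{The enforceable sacrifice}

Fix an equilibrium. Let $\nu W_i$ be the noise in the record that $i$ affects,
where $W_i$ is a standard Brownian motion under the equilibrium measure. In an
aggregate arrangement, $\nu=\sigma\sqrt n$ and all the $W_i$ coincide. In a
named arrangement, $\nu=\sigma$ and they are independent. For
$\Gcal^i$-progressive $h$, put $(I_ih)_t=\int_0^th_s\dd W_{is}$. The It\^o
isometry gives $\|I_ih\|^2=\|h\|^2/r$. The adjoint $I_i^*$ thus has norm at most
$r^{-1/2}$, and its values are $\Gcal^i$-progressive.

\begin{lemma}[Incentive constraint]
\label{lem:foc}
Let $\beta_i=I_i^*\pi_i/\nu$. Then $\ell_i\le2\bar f\beta_i^2$ almost
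everywhere.
\end{lemma}

\begin{proof}
Let $E$ be a $\Gcal^i$-progressive set within a bounded time interval, and put
$d=(F(Y_i)-m_i)\mathbf 1_E$. Consider the deviation $m_i+\epsilon d$ with
$\epsilon\in(0,1)$. The other strategies are unchanged as processes on $\Omega$.
The density of the new measure on $\Fcal_t$, relative to the equilibrium
measure, is $1+\epsilon(I_id)_t/\nu+O(\epsilon^2)$ in $L^2$, uniformly in $t$.
By convexity of $\Ccal$, the new flow payoff is at least
\[
 \pi_i+\epsilon\bigl[\rho b\,(Td)\,a_{-i}-\Ccal(m_i+d)+\Ccal(m_i)\bigr].
\]
The bracket has expected discounted value $\ip{\ell_i}{\mathbf 1_E}$. Letting
$\epsilon\downarrow0$, equilibrium requires
$\ip{\ell_i}{\mathbf 1_E}+\ip{\beta_i}d\le0$. Since $E$ is arbitrary,
$\ell_i\le|\beta_i|\,|m_i-F(Y_i)|$. Now apply \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enforce}]
We have $|\pi_i|\le\rho ba_i+\mu m_i$, so $\|\pi_i\|\le(2b+\mu)\|m_i\|$.
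Lemma~\ref{lem:foc} gives $\ip{\ell_i}1\le2\bar f\|\pi_i\|^2/(\nu^2r)$.
Averaging over $i$ with $\nu^2=n\sigma^2$ proves part (i).

For part (ii), $C$ denotes constants depending only on $F$, $b$, and $\sigma$.
Because $i$ sees its own record, $W_i$ is a $\Gcal^i$-Brownian motion.

\emph{Step 1: separate two sources of incentives.}
For $\Gcal^i$-progressive $h$, put
$(J_ih)_t=\int_0^te^{-(t-s)}a_{is}h_s\dd W_{is}$. Then
$\|J_ih\|^2\le\|h\|^2/r$, and the product rule gives
$a_i\,I_ih=T(m_i\,I_ih)+J_ih$. Since $m_i\,I_ih$ is $\Gcal^i$-progressive,
\[
 \ip{\pi_i}{I_ih}=\ip{Y_im_i-\Ccal(m_i)}{I_ih}+\ip{\rho ba_{-i}}{J_ih}.
\]
By \eqref{eq:sacrifice}, it follows that $\beta_i=\iota_i-z_i$, where
\[
 \sigma\iota_i=I_i^*G(Y_i)+J_i^*(\rho ba_{-i}),\qquad
 \sigma z_i=I_i^*\ell_i .
\]
The first term measures the effect of $i$'s record on the network it expects to
face. The second measures the effect on its own future sacrifice.

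\emph{Step 2: the effect on the network is small on average.}
The ranges of $I_1,\dots,I_n$ are mutually orthogonal. Hence
$\sum_i\|I_i^*x\|^2\le\|x\|^2/r$ for every $x$, and for any $x,x_1,\dots,x_n$,
\begin{equation}
 \sum_i\|I_i^*x_i\|^2\le\frac2r\Bigl(\|x\|^2+\sum_i\|x_i-x\|^2\Bigr).
 \label{eq:bessel}
\end{equation}
The same holds for the $J_i$. Let $\bar a=\frac1n\sum_ja_j$. Since
$a_{-i}-\bar a=(\bar a-a_i)/(n-1)$,
\begin{equation}
 \|\bar a\|^2+\sum_i\|a_{-i}-\bar a\|^2\le3\sM/r .
 \label{eq:stocks}
\end{equation}

Put $\tilde Y=\rho bT^*\bar a$ and $Y^0_t=\E[\tilde Y_t\mid\Rcal_t]$. Under
$P^0$, the $\sigma$-fields $\Gcal^1_t,\dots,\Gcal^n_t$ are conditionally
independent given $\Rcal_t$. The equilibrium density on $\Fcal_t$ is a product
of $n$ factors, the $j$th of which is $\Gcal^j_t$-measurable. Conditional
independence therefore holds in equilibrium as well.\footnote{We apply this to
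the filtrations before they are made right-continuous. Because $\tilde Y$ is
continuous in $L^2$, that modification changes its conditional expectations at
no more than countably many dates.} The spaces of square-integrable
$\Gcal^i_t$-measurable variables with zero mean given $\Rcal_t$ are thus
mutually orthogonal. The projection of $\tilde Y_t$ on the $i$th space is
$(\E_i\tilde Y)_t-Y^0_t$. Bessel's inequality gives
$\sum_i\|\E_i\tilde Y-Y^0\|^2\le\|\tilde Y\|^2$. Also,
$Y_i-\E_i\tilde Y=\rho b\,\E_iT^*(a_{-i}-\bar a)$. With \eqref{eq:stocks}, these
facts yield
\[
 \|Y^0\|^2+\sum_i\|Y_i-Y^0\|^2\le C\sM/r .
\]
The function $G$ is $1$-Lipschitz and $G(0)=0$. Apply \eqref{eq:bessel} with
$x=G(Y^0)$, and its analogue for the $J_i$ with $x=\rho b\bar a$, to obtain
\begin{equation}
 \sum_i\|\iota_i\|^2\le C\sM/r^2 .
 \label{eq:iota}
\end{equation}

\emph{Step 3: future sacrifice cannot enforce itself.}
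Fix $i$ and define
\[
 D_t=\E\left[\int_t^\infty e^{-r(s-t)}\ell_{is}\dd s\;\Big|\;\Gcal^i_t\right]
 \in\Bigl[0,\frac{b+\mu}r\Bigr].
\]
Then $\mathrm dD_t=(rD_t-\ell_{it})\dd t+\mathrm dM_t$ for a square-integrable
$\Gcal^i$-martingale $M$, and
$\int_0^\infty e^{-rt}\ell_{it}\dd t=D_0+\int_0^\infty e^{-rt}\dd M_t$. Write
$\mathrm dM=\zeta\dd W_i+\mathrm dM^\perp$, with $M^\perp$ orthogonal to $W_i$.
For bounded $h$ that vanishes after a finite date,
\[
 \ip{\ell_i}{I_ih}
 =\E\left[\int_0^\infty e^{-rt}\ell_{it}\dd t\int_0^\infty h\dd W_i\right]
 =\ip\zeta h .
\]
Thus $\zeta=\sigma z_i$, and the continuous part of the quadratic variation of
$D$ grows at a rate of at least $\sigma^2z_i^2$.

We now use the exponential change of variable familiar from quadratic backward
equations \citep{Kobylanski}. Let $\theta=8\bar f/\sigma^2$ and
$\phi(D)=(e^{\theta D}-1)/\theta$. Since $\phi$ is convex, the jump corrections
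in It\^o's formula are nonnegative. The drift of $e^{-rt}\phi(D_t)$ is therefore
at least $e^{-rt}$ times
\[
 r\bigl[D\phi'(D)-\phi(D)\bigr]+e^{\theta D}\bigl(4\bar fz_i^2-\ell_i\bigr).
\]
The first bracket is nonnegative. Lemma~\ref{lem:foc} gives
$\ell_i\le4\bar f(z_i^2+\iota_i^2)$, so the expression is at least
$-4\bar fe^{\theta D}\iota_i^2$. Take expectations and let the horizon grow.
Because $D$ is bounded,
\[
 \ip{\ell_i}1=\E D_0\le\E\phi(D_0)\le4\bar fe^{\theta(b+\mu)/r}\|\iota_i\|^2 .
\]
Averaging over $i$ and using \eqref{eq:iota} proves part (ii).
\end{proof}

\subsection{Aggregate records}

Both constructions use the fixed-point theorem of \citet{Glicksberg}: a
correspondence with closed graph and nonempty convex values, from a nonempty
compact convex subset of a Hausdorff locally convex space to itself, has a fixed
point. Below, ``for small $r$'' always means uniformly in $n$.

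\begin{proof}[Proof of Theorem~\ref{thm:aggregate}]
If $\sM>0$, Theorem~\ref{thm:sacrifice} and Proposition~\ref{prop:enforce}(i)
bound $nr$ when $b<b_f$ and bound $nr^2$ when $b<b_p$. This proves both
impossibility claims. We construct the two equilibria together.

\emph{Step 1: the agreement.}
Let $\alpha=A_+(2b)$ in case (i) and $\alpha=A_+(b)$ in case (ii). In both,
$u=U(\alpha)>0$; in case (ii) this follows from
$\Ccal(\alpha)<\alpha Q(\alpha)=b\alpha^2$. Put $\bar m=(1+\alpha)/2$ and
$\bar w=Q(\bar m)+b$, and define $t_0$ by $\bar m(1-e^{-t_0})=\alpha$. The
agreed plan $m^0$ equals $\bar m$ before $t_0$ and $\alpha$ afterward. Its stock
equals $\alpha$ from $t_0$ onward.

Divide time into blocks $[(k-1)L,kL)$, $k\ge1$, as follows.
\begin{itemize}[leftmargin=*]
\item In case (i), let $\kappa=u/(36\bar w)$, $L=\kappa/r$, and
$\bar q=\varepsilon\kappa/2$. Every block ends with a test.
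\item In case (ii), let $L=t_0$ and $\bar q=\varepsilon/2$. Only the first block
ends with a test.
\end{itemize}
For small $r$, $t_0\le L\le1/r$. Institutions observe only the verdicts. They
follow $m^0$ until a test fails. Testing then stops, and they follow the exit
plan from $\alpha$.

Conjecture failure probabilities $q_k\in[0,\bar q]$ for the tested blocks, and
put $q_k=0$ for the others. Starting at date zero or just after a pass, the
expected discounted fraction of time before a failure is at least
$1-\varepsilon/2$. In case (i), this is because that fraction is at least
$(1-e^{-\kappa})/(1-e^{-\kappa}(1-\bar q))\ge1/(1+\bar q/\kappa)$. Hence
$\sA\ge\alpha(1-\varepsilon/2-rt_0)\ge(1-\varepsilon)\alpha$ for small $r$.

Let $\Pi_k$ be the continuation payoff after a pass in test $k$ less that after
a failure, at stock $\alpha$ and discounted to the start of block $k$. Between
$t_0$ and a failure the flow payoff is at least $u$. By Lemma~\ref{lem:run}, for
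small $r$,
\begin{equation}
 \Pi_k\ge e^{-1}\Bigl(\frac u{2r}-\bar V\Bigr)\ge\frac u{6r}\ge6\bar wL .
 \label{eq:stake}
\end{equation}

\emph{Step 2: the tests.}
Let $Y_t$ be the conjectured forecast given no failure so far. On block $k$ put
\[
 w_t=e^{-r(t-(k-1)L)}\bigl(Q(m^0_t)-Y_t\bigr),\qquad
 Z_k=\int_{(k-1)L}^{kL}w_t\,(\mathrm dS_t-nm^0_t\dd t).
\]
Then $|w|\le\bar w$. In case (ii), $w=0$ on the untested blocks, since there
$Y=b\alpha=Q(\alpha)$. Under deterministic plans, $Z_k$ is normal with standard
deviation $s_k\le\sigma\bar w\sqrt{nL}$. By \eqref{eq:stake},
$2s_k/\Pi_k\le12\sigma\bar w\,r\sqrt{nL}/u$. The factor $r\sqrt{nL}$ equals
$\sqrt{\kappa nr}$ in case (i) and $\sqrt{t_0nr^2}$ in case (ii). We can
therefore choose $\underline K$ so that $2s_k/\Pi_k\le\bar q$. In particular,
$\Pi_k\ge4s_k$.

If $s_k=0$, the test always passes. Otherwise it fails with probability
$\min\{1,Z_k^-/z_k\}$, where $Z^-=\max\{-Z,0\}$ and $z_k>0$ is chosen below. Let
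$\psi_k(x)$ be the failure probability when $Z_k$ has mean $x$. With $\xi$
standard normal,
\[
 \psi_k'(x)=-\Pr(-z_k<x+s_k\xi<0)/z_k .
\]
Thus $|\psi_k'|\le1/z_k$, and $\psi_k$ is convex on $[-z_k/2,\infty)$. The
quantity $\Pi_k|\psi_k'(0)|$ is strictly decreasing in $z_k$. It is below one at
$z_k=\Pi_k/2$. It is above one at $z_k=\Pi_k/3$, because
$\Pr(-1<\xi<0)>1/3$. Choose the unique $z_k\in[\Pi_k/3,\Pi_k/2]$ with
$\Pi_k\psi_k'(0)=-1$. Then
\[
 \psi_k(0)\le\frac{s_k}{z_k\sqrt{2\pi}}\le\frac{2s_k}{\Pi_k}\le\bar q .
\]
The map $(q_k)\mapsto(\psi_k(0))$ is continuous in the product topology; at
$s_k=0$, continuity follows from the last display. Take a fixed point, so that
the conjecture is correct.

\emph{Step 3: no deviation is profitable.}
After a failure, the exit plan is optimal at any own stock. Consider a deviation
to $m^0+d$ before a failure. Let $|d|_k^2$ and $x_k$ be the integrals of $d^2$
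and $wd$ over block $k$. Let $\Delta_k=(Td)_{kL}$ be the change in the stock at
the end of the block, and put
$\omega_k=e^{-r(k-1)L}\prod_{j<k}(1-\psi_j(x_j))$.

Introduce the deviation one block at a time, with conformity afterward. Adding
block $k$ changes the payoff by $\omega_k\Gamma_k$, where
\begin{align*}
 \Gamma_k={}&\int_{(k-1)L}^{kL}e^{-r(t-(k-1)L)}
 \bigl[Yd-\Ccal(m^0+d)+\Ccal(m^0)\bigr]\dd t\\
 &-\bigl(\psi_k(x_k)-\psi_k(0)\bigr)(\Pi_k+\gamma_k\Delta_k).
\end{align*}
The first line holds the failure probability fixed, and the second accounts for
its change. Here $\gamma_k\in[-b,b]$ is the discounted difference between the
values of a unit of stock after a pass and after a failure. The second line is
absent if the block is untested or $s_k=0$, and in those cases $x_k=0$.

By \eqref{eq:convex}, the first line is at most $-x_k-|d|_k^2/(2e\bar f)$. By
\eqref{eq:stake}, $|x_k|\le\bar wL\le z_k/2$, so convexity gives
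$-\Pi_k(\psi_k(x_k)-\psi_k(0))\le x_k$. Moreover,
$|x_k|\le\bar w\sqrt L\,|d|_k$ and
$|\Delta_k|\le\sum_{j\le k}e^{-(k-j)L}|d|_j$. Since $1/z_k\le18r/u$ and
$L\le1/r$,
\[
 \Gamma_k\le-\frac{|d|_k^2}{2e\bar f}
 +\frac{18b\bar w\sqrt r}u\sum_{j\le k}e^{-(k-j)L}|d|_j|d|_k .
\]
The weights $\omega_k$ decrease, so
$2\omega_k|d|_j|d|_k\le\omega_j|d|_j^2+\omega_k|d|_k^2$ for $j\le k$. The total
gain is therefore
\[
 \sum_k\omega_k\Gamma_k\le
 \left(-\frac1{2e\bar f}+\frac{18b\bar w\sqrt r}{u(1-e^{-t_0})}\right)
 \sum_k\omega_k|d|_k^2,
\]
which is nonpositive for small $r$.
\end{proof}

\subsection{Named records}

\begin{proof}[Proof of Theorem~\ref{thm:named}]
If $\sM>0$, Theorem~\ref{thm:sacrifice}(ii) and
Proposition~\ref{prop:enforce}(ii) give $n\le C'e^{C/r}/r^2$ for a constant
$C'$. This proves the impossibility claim.

For the construction, put $\alpha=A_+(2b)$ and $u=U(\alpha)>0$, so that
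$Q(\alpha)=2b\alpha$. Let $C_1=2b+\mu$, $\kappa=u/(96C_1)$, and $L=\kappa/r$.
Choose $\delta\in(0,\alpha/6)$ small enough that
\begin{equation}
 \frac{(1-5\delta)(u-2b\delta)}e-3\delta\mu\ge\frac u4,\qquad
 \frac{(\alpha-\delta)(1-4e\delta)}{1+\delta}\ge(1-\varepsilon)\alpha .
 \label{eq:delta}
\end{equation}
Time is divided into blocks of length $L$, and $s\in[0,L]$ denotes time within a
block. In each block, each institution takes a test based on its own record. Let
$N_j\in\{1,2,\dots,\infty\}$ be the first block in which $j$ fails. The report
on $j$ at the end of block $k$ says whether $N_j\le k$. The agreement is
\emph{in force} until the first failure is reported. After that, institutions
follow deterministic plans and ignore later reports, which then carry no
information about stocks.

\emph{Step 1: conjectures.}
A \emph{conjecture} specifies two objects for each institution $j$. The first is
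a law for $(m_j,N_j)$ on the compact space $\Kcal\times\{1,2,\dots,\infty\}$,
where $m_j$ is the path followed while the agreement is in force. These pairs
are independent across institutions. For every $k$, conditional on $N_j\ge k$,
we require in block $k$ that
\begin{equation}
 \begin{gathered}
 \Pr(N_j=k)\le\delta\kappa/n,\qquad
 \E a_{js}\le\alpha+\delta\quad\text{for }s\in[0,L],\\
 \E a_{js}\ge\alpha-\delta\quad\text{for }s\in[\delta L,(1-3\delta)L].
 \end{gathered}
 \label{eq:good}
\end{equation}
The second is a plan $m_j^{k,v}\le m^R$ to be followed if the agreement ends
after block $k$ with the set $v$ of failures. Here $m^R$ is the exit plan from
stock one. After multiplication by $\Pr(N_j\ge k)$, the conditions
\eqref{eq:good} are closed and linear in the law. Conjectures thus form a
compact convex set in the product of the weak topologies. It is nonempty for
small $r$: take $m_j\equiv\alpha$ and $N_j=\infty$.

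Fix a conjecture, an institution $i$, and a block $k$. Let $\bar a_s$ be the
others' expected average stock, given that the agreement is in force in block
$k$ and computed as if $i$ never failed. Let $Y_s$ be the corresponding
forecast, so that $\dot Y=\rho(Y-b\bar a)$. Both $Y$ and $\dot Y$ depend
continuously on the conjecture, uniformly on $[0,L]$. By \eqref{eq:good},
$\bar a\le\alpha+2\delta$ during this block and the next. For small $r$,
therefore,
\begin{equation}
 Y_s\le\tfrac32b\alpha\ \text{ on }[0,L],\qquad
 Y_s\ge b(\alpha-2\delta)\ \text{ on }[\delta L,(1-4\delta)L].
 \label{eq:Ybounds}
\end{equation}

\emph{Step 2: the account.}
Put
\[
 w_s=e^{-rs}\bigl(Q(\alpha)-Y_s\bigr),\qquad
 g_s=e^{-rs}\bigl(G(Y_s)-\alpha Y_s+\Ccal(\alpha)\bigr).
\]
The second bracket equals $\int_{Y_s}^{Q(\alpha)}(\alpha-F(c))\dd c$. By
\eqref{eq:Ybounds}, $w$ and $g$ lie in $[c_1,C_1]$ for some $c_1>0$ that depends
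only on $F$ and $b$. Institution $i$'s balance is
\[
 X_s=X_0-\int_0^sg_t\dd t-\int_0^sw_t\,(\mathrm dS_{it}-\alpha\dd t),\qquad
 X_0=\int_0^{(1-2\delta)L}g_t\dd t .
\]
Let $\tau$ be the first exit of $X$ from $(0,2X_0)$, or $L$ if that is earlier.
The institution passes if and only if $X_\tau=0$. The \emph{obedient rule} $m^0$,
a function of the record, equals $\alpha$ before $\tau$ and $F(Y_s)$ afterward.
Note that $m^0\le\alpha$.

Let $\mathcal E$ be the event that $i$ passes and $\tau\ge(1-3\delta)L$. Under
obedience, $\mathcal E$ occurs whenever
$\sup_{s\le L}|\sigma\int_0^sw\dd B_i|<c_1\delta L$. Its complement thus has
probability at most
\[
 \eta=2\exp\bigl\{-c_1^2\delta^2L/(2\sigma^2C_1^2)\bigr\}.
\]

Write $v_s(m)=e^{-rs}(Y_sm-\Ccal(m))$. Direct substitution gives
\[
 v_s(m)=e^{-rs}G(Y_s)-g_s-w_s(m-\alpha)
 -e^{-rs}\bigl[\Ccal(m)-\Ccal(\alpha)-Q(\alpha)(m-\alpha)\bigr].
\]
Under any strategy, $\E X_\tau=X_0-\E\int_0^\tau[g_s+w_s(m_s-\alpha)]\dd s$.
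Apply \eqref{eq:convex} at $\alpha$ before $\tau$ and at $F(Y_s)$ after $\tau$.
With $\Gamma=\int_0^Le^{-rs}G(Y_s)\dd s-X_0$, we obtain
\begin{equation}
 \E\int_0^Lv_s(m_s)\dd s-\E X_\tau
 \le\Gamma-\frac1{2e\bar f}\,\E\int_0^L(m_s-m^0_s)^2\dd s,
 \label{eq:account}
\end{equation}
with equality under obedience. By \eqref{eq:Ybounds} and \eqref{eq:delta},
\begin{equation}
 \Gamma\ge\int_0^{(1-2\delta)L}e^{-rs}\bigl(\alpha Y_s-\Ccal(\alpha)\bigr)\dd s
 \ge uL/4 .
 \label{eq:Gamma}
\end{equation}

\emph{Step 3: best responses exist and have a closed graph.}
First consider play after the agreement ends at $(k,v)$. Let $p$ be the
probability that the others' verdicts are consistent with $(k,v)$, and let
$\tilde Y$ be $p$ times the resulting forecast. Both are continuous in the
conjecture. The maximizers of $\ip{\tilde Ym-p\,\Ccal(m)}1$ over $m\le m^R$ form
a nonempty convex set with closed graph. If $p>0$, the others' stocks are no
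higher than the stock of $m^R$, so the unconstrained best response
$F(\tilde Y/p)$ satisfies the constraint. It is optimal after every private
history of $i$, since that history is independent of the others' stocks given
$(k,v)$. By Lemma~\ref{lem:run}, the continuation payoff lies in $[0,\bar V]$.

While the agreement is in force, $i$ learns nothing about the others beyond that
fact. We describe its behavior by a \emph{control}, in the manner of
\citet{EKNJ}. This is a law of $(B,m)$ on $C[0,\infty)\times\Kcal$ under which
$B$ is a standard Brownian motion whose increments after each date are
independent of $(B,\int_0^\cdot m)$ up to that date. The set of controls is
convex. It is tight, and it is closed because the independence condition can be
tested with bounded continuous functions. Hence it is compact. A control
determines the record $S_i=\int_0^\cdot m+\sigma B$ and, through the tests,
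$N_i$.

Integration by parts shows that the path $X$ in each block is jointly continuous
in $(B,m)$ and the conjecture. The verdict is continuous too, except where $X$
first touches a barrier without crossing it immediately, or does so at $s=L$.
These exceptions have probability zero under every control, by Girsanov's
theorem and $w\ge c_1$. The law of $(m,N_i)$ is therefore jointly continuous in
the control and the conjecture. For a fixed control, $N_i$ converges almost
surely when the conjecture converges.

With optimal play after the agreement ends, $i$'s payoff is a uniformly
convergent sum over blocks. Its benefit and continuation terms are continuous,
and its cost terms are lower semicontinuous. The payoff is thus affine in the
control, jointly upper semicontinuous, and continuous in the conjecture for each
fixed control. It follows that optimal controls exist, and that the laws of
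$(m,N_i)$ they induce form a convex set with closed graph.

\emph{Step 4: best responses are almost obedient.}
Let $H_k\ge0$ be $i$'s optimal payoff from the start of block $k$, with the
agreement in force and zero own stock. Let $\Pi_k$ be its optimal payoff after
passing test $k$ with zero stock, before it hears the other verdicts, discounted
to the start of block $k$. By \eqref{eq:good},
\begin{equation}
 (1-2\kappa)H_{k+1}\le e^{-\kappa}(1-\delta\kappa)H_{k+1}\le\Pi_k\le2b/r .
 \label{eq:Pi}
\end{equation}
After a pass, $i$ cannot affect the others for another $L$ units of time. Under
any continuation, a unit of its end-of-block stock is therefore worth
$e^{-rL}Y_L$, up to an error of $be^{-L}$. Also, $\dot Y=\rho(Y-b\bar a)$
implies
\[
 \int_0^Le^{-rs}\bigl[\rho b\,a_s\bar a_s-\Ccal(m_s)\bigr]\dd s+e^{-rL}Y_La_L
 =Y_0a_0+\int_0^Lv_s(m_s)\dd s .
\]
Hence any behavior in block $k$, followed by optimal play, yields
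\begin{equation}
 Y_0a_0+\Pi_k+\E\left[\int_0^Lv_s(m_s)\dd s
 -(\Pi_k+\chi)\mathbf 1\{\text{fail}\}\right]
 \label{eq:block}
\end{equation}
up to an error of $be^{-L}$. Here $\chi\in[-\bar V,b]$ is $e^{-rL}Y_La_L$ less
the discounted payoff after a failure. The same formula and error bound hold if
later play is the control that is optimal for zero stock.

Obedience in block $k$, followed by that control, therefore yields at least
\begin{equation}
 Y_0a_0+\Pi_k+\Gamma-\eta',\qquad\eta'=(2b/r+b)\eta+be^{-L}.
 \label{eq:obey}
\end{equation}
Take $a_0=0$. For small $r$, \eqref{eq:Gamma} and \eqref{eq:Pi} give
$H_k\ge uL/8+(1-2\kappa)H_{k+1}$ for all $k$. Thus $\inf_kH_k\ge uL/(16\kappa)$,
and
\[
 \Pi_k\ge\frac{uL}{32\kappa}=3C_1L\ge2X_0+\bar V .
\]
It follows that $(\Pi_k+\chi)\mathbf 1\{\text{fail}\}\ge X_\tau$. By
\eqref{eq:account} and \eqref{eq:block}, any strategy yields at most
\[
 Y_0a_0+\Pi_k+\Gamma+be^{-L}-\frac1{2e\bar f}\,\E\int_0^L(m_s-m_s^0)^2\dd s .
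\]
The others reach block $k$ without failure with positive probability. An optimal
control must therefore do at least as well as \eqref{eq:obey}, on average over
the event $N_i\ge k$. Conditional on that event,
\[
 \E\int_0^L(m_s-m_s^0)^2\dd s\le4e\bar f\eta'.
\]
By Girsanov's theorem, the relative entropy of the block's record with respect
to its obedient law is at most $2e\bar f\eta'/\sigma^2$. Pinsker's inequality
gives $\Pr(\mathcal E^c)\le\eta+(e\bar f\eta')^{1/2}/\sigma$. Since
$L=\kappa/r$, there is a $c_2>0$, independent of $n$, $k$, and the conjecture,
such that for small $r$, conditional on $N_i\ge k$,
\begin{equation}
 \Pr(\mathcal E^c)\le e^{-c_2/r},\qquad
 \Bigl(\E\int_0^L(m_s-m_s^0)^2\dd s\Bigr)^{1/2}\le e^{-c_2/r}.
 \label{eq:close}
\end{equation}

\emph{Step 5: the fixed point.}
Let $\underline K=c_2/2$. If $\log n\le\underline K/r$ and $r$ is small, then
$e^{-c_2/r}\le\delta\kappa/n$. This gives the first condition in
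\eqref{eq:good}. Since $m^0\le\alpha$, \eqref{eq:close} implies
\[
 \E a_s\le e^{-s}\E a_0+(1-e^{-s})\alpha+e^{-c_2/r}.
\]
Applying this at the end of the preceding block and conditioning on a pass shows
that $\E a_0\le(\alpha+e^{-L}+e^{-c_2/r})/(1-e^{-c_2/r})$. The second condition
follows for small $r$. On $\mathcal E$, $m^0=\alpha$ up to $(1-3\delta)L$. Hence
\[
 \E a_s\ge\alpha(1-e^{-\delta L})(1-e^{-c_2/r})-e^{-c_2/r}
 \quad\text{on }[\delta L,(1-3\delta)L],
\]
which gives the third.

Best responses thus map conjectures into conjectures. By Step 3 there is a fixed
point. Use its tests, and give each institution $j$ an independent copy of the
path space of its optimal control, with filtration $\Hcal^j$. Removing the
drifts of the records defines $P^0$. Each report depends on one institution's
record, so this is a named arrangement. While the agreement is in force, any
deviation by $i$ coincides with an $\Hcal^i$-progressive process and so induces
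a control. No control and no later plan improves on the fixed point. The profile
is therefore an equilibrium.

The agreement is in force in block $k$ with probability at least
$(1-\delta\kappa)^{k-1}$, and hence for a discounted fraction of time of at
least $1/(1+\delta)$. The interval $[\delta L,(1-3\delta)L]$ carries at least
the fraction $1-4e\delta$ of a block's discounted weight. By \eqref{eq:good} and
\eqref{eq:delta}, $\sA\ge(1-\varepsilon)\alpha$.
\end{proof}

\subsection{Debt corridors}

\begin{proof}[Proof of Corollary~\ref{cor:corridors}]
Fix $x$ and put $b=b(x)$. Proposition~\ref{prop:outer} covers $b<b_w$ and
$b>b_p$. For $b\in(b_w,b_p)$, apply Theorems~\ref{thm:aggregate}
and~\ref{thm:named} with $\varepsilon=1/2$, noting that $nr\to0$ implies
$nr^2\to0$ and that $nr^2\to\infty$ implies $nr\to\infty$.
\end{proof}

\end{document}
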